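# Algorithms for Asymmetric Bottleneck Tours with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the robust bottleneck traveling salesman problem we must visit at least $p$ of $n$ points by a tour whose longest step is as short as possible. For symmetric distances the problem has a 2-approximation. We give a $(\log\log n)^{O(1)}$-approximation for arbitrary asymmetric metrics, with no additional outliers. It follows from a theorem about long cycles. In any digraph we can find a closed walk that visits at least as many vertices as the longest simple cycle and enters no vertex more than $(\log\log n)^{O(1)}$ times. The algorithms are randomized, always meet their guarantees, and run in expected polynomial time. They use as a black box the polynomial-time strong thin tree theorem of a recent preprint.

## 1 Introduction

Bottleneck problems ask for a structure in a weighted graph whose most expensive edge is as cheap as possible [8]. In the bottleneck traveling salesman problem we are given $n$ points and distances $c_{ij}\ge 0$ that satisfy the triangle inequality. A *tour* is a cyclic sequence of distinct points. Its *bottleneck* is the largest distance from a point to its successor, and a one-point tour has bottleneck zero. For symmetric distances, the best tour of all the points can be approximated within a factor of 2 [13, 8].

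One remote point can determine the value of such an objective. Charikar, Khuller, Mount and Narasimhan [5] proposed two remedies for location problems: prescribe how many points must be served, or charge for each point left out. For tours these take the following form.

**Robust bottleneck TSP:** Given $p$, find a tour of at least $p$ points with minimum bottleneck.

**Bottleneck TSP with penalties:** Each point has a nonnegative penalty. Find a tour that minimizes its bottleneck plus the penalties of the points it omits.

The min-max results of [5] share a striking feature. Once the distance bound is relaxed by a constant, an algorithm can serve exactly as many points as the optimum, although maximizing that number is hard. In particular, [5, Section 1.4] reports a 2-approximation for the symmetric robust bottleneck TSP.

We ask whether a small relaxation still suffices when $c_{ij}$ and $c_{ji}$ may differ. The underlying maximization problem is then the longest directed cycle problem, which admits essentially no approximation [4].

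For $p=n$, An, Kleinberg and Shmoys [1] obtained the ratio $O(\log n/\log\log n)$ from thin spanning trees. With the thin trees constructed recently in [12], their method gives a constant. We know of no published guarantee for general $p$.

The min-sum problem with outliers, known as directed $k$-tour, has polylogarithmic approximations [11, 3] and, very recently, a constant one [17]. In that problem any point can be skipped at no cost, so a solution may pass through the same place arbitrarily often. Under the bottleneck objective, skipping points lengthens a step, and repeated passages have to be limited at every vertex.

**1.1 Robust Bottleneck TSP Results.** All our algorithms rely on the thin tree theorem of [12], stated as (T5) in Section 3. They run in expected polynomial time. The exponent hidden in $O(1)$ depends only on the constant in that theorem.

**Robust version:** In every asymmetric metric we can find a tour of at least $p$ points whose bottleneck is at most $(\log\log n)^{O(1)}$ times the optimum (Theorem 6.1).

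**Penalty version:** The same ratio holds for the problem with penalties (Theorem 6.2).

**1.2 Long Cycle and Path Results.** Let the vertices of a digraph have nonnegative weights. The *weight* of a walk is the total weight of the distinct vertices that it visits.

**Cycles and paths:** We can find a closed walk that is at least as heavy as every simple cycle and enters each vertex $(\log\log n)^{O(1)}$ times at most. The same holds for walks and simple paths (Theorem 6.3).

**1.3 Techniques.** The proof has two independent parts.

Section 4 treats the case in which the vertices to be visited, called *terminals*, are prescribed. Thin trees control how often the terminals are entered, as in [2, 1]. They do not control the other vertices, which may carry very little fractional flow. Sampling limits the congestion at those vertices to $O(\log n)$. For paths between prescribed pairs, this could be improved by at most an $O(\log\log n)$ factor under a standard complexity assumption [6]. Our pairs are not prescribed, and we show how to turn congestion $M$ into $O(\sqrt M)$ at the price of a constant factor at the terminals. The idea is that a vertex used heavily by earlier solutions is well connected by them. It can therefore be made a terminal, which protects it from later solutions.

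Section 5 reduces the selection of outliers to the prescribed case, and at most squares the congestion up to a constant. We enlarge the terminal set until every remaining strong component is entered by at most one unit of flow. A single flow computation then selects components, and we recurse inside them. Each vertex is used at only two levels of the recursion.

Routing a unit of flow through a chosen vertex of a component goes back to Svensson [15]. Contracting a set entered by one unit of flow, and solving its interior separately, is a device of Svensson, Tarnawski and Végh [16].

## 2 Lower Bounds

Two known bounds apply. Given a digraph, let $c_{ij}=1$ on its arcs and $c_{ij}=2$ on all other pairs of distinct points. For $p=n$ the optimum is 1 exactly when the digraph is Hamiltonian. Hence no ratio below 2 is possible unless $\mathrm P=\mathrm{NP}$.

Repeated visits are essential in Section 1.2. For any fixed $\epsilon>0$, the longest simple directed cycle or path cannot be approximated within $n^{1-\epsilon}$ unless $\mathrm P=\mathrm{NP}$ [4].

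We do not know whether a constant number of visits, or a constant ratio, can be achieved.

## 3 Linear programming relaxation

Digraphs have no loops, but contraction may create parallel arcs. Every digraph $G=(V,E)$ on which we round a circulation has at most $n$ vertices and $n^2$ arcs. As $n$ is only an upper bound, we may assume that it exceeds a suitable constant.

Circulations are nonnegative and rational. The *load* $x(v)$ of a circulation $x$ is the flow entering $v$. We write $d_x(U)$ for the flow entering a set $U$. It equals the flow leaving $U$, so $d_x(U)=d_x(V\setminus U)$.

We identify a closed walk with its vector of arc multiplicities, and a single vertex counts as a closed walk of length zero. An integral circulation with weakly connected support is a closed walk.

Fix a root $r$ and weights $w_v\ge0$. We use the following relaxation (LP). It is the usual cut relaxation for directed quota tours [11, 3] with unit vertex capacities.

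$$\max \sum_v w_v\,x(v) \tag{3.1}$$
$$\forall\, v\qquad x(v)\le 1 \tag{3.2}$$
$$\forall\, v\in U\subseteq V\setminus\{r\}\qquad x(v)\le d_x(U) \tag{3.3}$$
$$x \text{ is a circulation.} \tag{3.4}$$

Every simple cycle through $r$ is feasible. Constraints (3.3) can be separated by minimum cuts, so the LP is solvable in polynomial time.

A set *splits* $T$ if it contains some but not all of $T$. We say that $x$ *$k$-connects* $T$ if $d_x(U)\ge k$ for every $U$ that splits $T$.

**Lemma 3.1.** *Suppose that $x$ $k$-connects $T\ne\emptyset$, and that $d_x(U)\ge k$ for every $U$ that contains $v$ and is disjoint from $T$. Then $x$ $k$-connects $T\cup\{v\}$.*

*Proof.* If a set splits $T\cup\{v\}$ but not $T$, then either it or its complement contains $v$ and is disjoint from $T$. ∎

We use five known results. Here $\delta^-(U)$ and $\delta^+(U)$ are the sets of arcs entering and leaving $U$, and $\delta(U)$ is their union.

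**(T1) Hoffman's theorem [14].** Let $\ell\le u$ be arc bounds with $\ell(\delta^-(U))\le u(\delta^+(U))$ for all $U$. Then a circulation between $\ell$ and $u$ exists and can be found in polynomial time.

**(T2) Integrality of flows [14].** Given a circulation $x$ and numbers $\pi_v$, we can find in polynomial time an integral circulation $F$ such that $F_e\ge\lfloor x_e\rfloor$ for all arcs, $F(v)\le\lceil x(v)\rceil$ for all vertices, and $\sum_v\pi_vF(v)\ge\sum_v\pi_vx(v)$. (Replace each vertex by an arc and compute an optimal circulation.)

**(T3) Splitting off [7, 9].** Let $(u,s)$ be an arc of an Eulerian multidigraph. There is an arc $(s,v)$ such that replacing the two arcs by $(u,v)$ preserves the maximum number of arc-disjoint paths between every two vertices other than $s$.

**(T4) Cut sampling [10].** There is a constant $c_0\ge1$ with the following property. Take a $\lambda$-edge-connected multigraph on at most $n$ vertices, and sample its edges independently with probability $\rho$, where $\rho\lambda\ge c_0\ln n$. With probability at least $3/4$, every cut receives between $1/2$ and $3/2$ times its expected number of edges.

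**(T5) Strong thin trees [12].** There are an integer constant $C_0\ge1$ and a deterministic polynomial-time algorithm with the following guarantee. Given a $\lambda$-edge-connected loopless multigraph, it finds a spanning tree that contains at most a $C_0/\lambda$ fraction of every cut.

Throughout, $C=2C_0+1$.

## 4 Closed walks through prescribed terminals

In this section we are given a circulation that connects a terminal set $T$. Until Theorem 4.1 we assume $|T|\ge2$. Running times are polynomial in the input size and the largest load.

**4.1 Thin tree overview.** We first put the rounding of [2, 1] into the form that we need. Let $S$ be an integral circulation that $k$-connects $T$, where $k\ge1$ is an integer.

View $S$ as an Eulerian multidigraph. Apply (T3) until every nonterminal is isolated, discarding loops as they arise. Admissible pairs of arcs can be found by maximum flows. The result is a loopless Eulerian multidigraph $D$ on $T$. By Menger's theorem, $|\delta_D^+(U)|\ge k$ for every nonempty $U\subsetneq T$, so the underlying undirected multigraph is $2k$-edge-connected.

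Each arc $e=(a,b)$ of $D$ represents a walk from $a$ to $b$ with no terminal in its interior. Shorten it to a simple path $P_e$. Together these paths use each arc of $G$ at most as often as $S$ does. For a set $R$ of arcs of $D$, let $R(v)$ be the number of paths $P_e$ with $e\in R$ that enter $v$.

**Lemma 4.1.** *Suppose that $|R\cap\delta_D(U)|\le\alpha|\delta_D^+(U)|$ for all $U\subseteq T$. Then we can find an integral circulation $H\ge\sum_{e\in R}P_e$ with $H(v)\le R(v)+\lceil\alpha S(v)\rceil$ for all $v$.*

*Proof.* By (T1), $D$ has a circulation $g$ with $\mathbf 1_R\le g\le\mathbf 1_R+\alpha$. The circulation $\sum_eg_eP_e$ in $G$ dominates the integral vector $\sum_{e\in R}P_e$. Its load at $v$ is at most $R(v)+\alpha S(v)$. Apply (T2). ∎

**Lemma 4.2.** *If the integral circulation $S$ $k$-connects $T$, then we can find a closed walk $H$ through all of $T$ with*
$$H(v)\le C\,S(v)/k\quad(v\in T),\qquad H(v)\le C\,S(v)\quad(v\notin T).$$

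*Proof.* Let $R$ be the spanning tree of $D$ given by (T5), and put $\alpha=C_0/k$. Then
$$|R\cap\delta_D(U)|\le \frac{C_0}{2k}\,|\delta_D(U)|=\alpha|\delta^+_D(U)|.$$
Apply Lemma 4.1. The paths of $R$ put all terminals in one component of the resulting circulation. Let $H$ be that component.

For $v\in T$, the cut $\{v\}$ gives $R(v)\le\alpha S(v)$ and $S(v)\ge k$. Thus $H(v)\le2\alpha S(v)+1\le C\,S(v)/k$. For $v\notin T$ we have $R(v)\le S(v)$, so $H(v)\le(1+C_0)S(v)$. ∎

**4.2 A first rounding.** Let $A$ and $M$ be positive integers. An *$(A,M)$-rounding* is an algorithm with the following guarantee. Given any $T$ and any circulation $x$ that 1-connects $T$, it returns a closed walk $H$ through all of $T$ with
$$H(v)\le A\,x(v)\quad(v\in T),\qquad H(v)\le M(1+x(v))\quad(v\notin T). \tag{4.5}$$

**Lemma 4.3.** *There is an $(A_0,M_0)$-rounding with $A_0=74C$ and $M_0=O(\log n)$ that runs in expected polynomial time.*

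*Proof.* Round $2n^2x$ by (T2) to an integral circulation $S_0$. Each of the at most $n^2$ arcs loses less than one unit, so $S_0$ $n^2$-connects $T$. Also $S_0(v)\le2n^2(1+x(v))$. Construct $D$ and the paths $P_e$ from $S_0$.

Let $k=\lceil c_0\ln n\rceil$ and $\rho=2k/n^2\le1$. Put each arc of $D$ into $R$ independently with probability $\rho$. By (T4), with probability at least $3/4$, every nonempty $U\subsetneq T$ satisfies
$$2k\le|R\cap\delta_D(U)|\le3\rho\,|\delta_D^+(U)|. \tag{4.6}$$

The paths are simple, so $R(v)$ is a sum of independent indicators. Its mean is at most $\rho S_0(v)\le4k(1+x(v))$. The Chernoff bound $\Pr[X\ge a]\le2^{-a}$ holds for $a\ge6\,\mathbf E[X]$. Hence, with probability at least $1-n2^{-24k}\ge3/4$, we have $R(v)\le24k(1+x(v))$ for all $v$.

Suppose that both events occur. Lemma 4.1 with $\alpha=3\rho$ gives an integral circulation $S$ with
$$S(v)\le37k(1+x(v)).$$
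If $U\subseteq V$ splits $T$, then by (4.6) at least $2k$ sampled paths have exactly one end in $U$. The flow on $\delta(U)$ is therefore at least $2k$, and $d_S(U)\ge k$. So $S$ $k$-connects $T$.

Both properties of $S$ can be checked in polynomial time, and we repeat the sampling until such an $S$ is found. Now apply Lemma 4.2. Since $x(v)\ge1$ at every terminal, (4.5) holds with $A_0=74C$ and $M_0=37Ck$. ∎

**4.3 Reducing the congestion.** Call a closed walk *reduced* if it visits all of $T$ and no nonterminal occurs twice between consecutive visits to $T$. Any closed walk through $T$ can be reduced by deleting closed subwalks that avoid $T$. This increases no load.

**Lemma 4.4.** *Let $S$ be a sum of reduced closed walks. If $v\in U$ and $U\cap T=\emptyset$, then $d_S(U)\ge S(v)$.*

*Proof.* Cut the walks at their visits to $T$. The $S(v)$ visits to $v$ lie on different pieces. Each of these pieces starts outside $U$, and so it enters $U$. ∎

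**Lemma 4.5.** *Let $M\ge4A^2$ and $k=\lceil\sqrt M\rceil$. From $k$ calls to an $(A,M)$-rounding we obtain a $(3CA,\,9Ck)$-rounding.*

*Proof.* Note that $kA\le2\sqrt M\cdot\sqrt M/2=M$. Given $x$ and $T$, the algorithm is as follows.

- Set $S_0=0$.
- For $i=1,\dots,k$:
  - Let $x_i=x+S_{i-1}/M$ and $T_i=T\cup\{v:S_{i-1}(v)\ge M\}$.
  - Run the $(A,M)$-rounding on $x_i$ and $T_i$.
  - Reduce the resulting walk with respect to the original set $T$, and add it to $S_{i-1}$ to obtain $S_i$.
- Let $T'=T\cup\{v:S_k(v)\ge k\}$. Apply Lemma 4.2 to $S_k$ and $T'$, and return the walk $H$ that it gives.

By Lemmas 4.4 and 3.1, $x_i$ 1-connects $T_i$, so each call is legitimate. Each of the $k$ walks enters every set that splits $T$, so $S_k$ $k$-connects $T$. By the same two lemmas it $k$-connects $T'$.

Fix a vertex $v$, and write $\xi=x(v)$ and $s_i=S_i(v)$. If $v\in T_i$, then (4.5) gives
$$s_i\le(1+A/M)\,s_{i-1}+A\xi. \tag{4.7}$$
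If $v\notin T_i$, then $s_{i-1}<M$ and $x_i(v)\le\xi+1$, so
$$s_i\le M+M(2+\xi)=M(3+\xi). \tag{4.8}$$

We have $(1+A/M)^k\le e<3$. For $v\in T$, inequality (4.7) holds in every round, and so $s_k\le3kA\xi$. For $v\notin T$, use (4.8) in the last round with $v\notin T_i$, and (4.7) in all later rounds. This gives
$$s_k\le3\bigl(M(3+\xi)+kA\xi\bigr)\le9M(1+\xi). \tag{4.9}$$

Lemma 4.2 now bounds $H(v)$ in each of three cases.

1. If $v\in T$, then $H(v)\le Cs_k/k\le3CA\xi$.
2. If $v\in T'\setminus T$, then $H(v)\le9CM(1+\xi)/k\le9Ck(1+\xi)$.
3. If $v\notin T'$, then $H(v)\le Cs_k<Ck$. ∎

**Theorem 4.1.** *There is an integer $\Lambda=(\log\log n)^{O(1)}$ with the following property. Given a circulation $x$ that 1-connects a nonempty set $T$, we can find a closed walk $H$ through all of $T$ with $H(v)\le\Lambda(1+x(v))$ for every $v$. The expected running time is polynomial in the input size and the largest load of $x$.*

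*Proof.* If $|T|=1$, return the walk of length zero. Otherwise start from Lemma 4.3. As long as $M_j\ge4A_j^2$, apply Lemma 4.5 to obtain
$$A_{j+1}=3CA_j,\qquad M_{j+1}=9C\lceil\sqrt{M_j}\rceil.$$

Put $B=(18C)^2$. Then $M_{j+1}\le\sqrt{BM_j}$, and by induction $M_j\le B\,M_0^{2^{-j}}$. Since $2B<4A_0^2$, the process stops at an index $J\le\lceil\log_2\log_2M_0\rceil$. At that index both $A_J$ and $M_J$ are at most
$$\Lambda=4A_J^2=4A_0^2(3C)^{2J}=(\log M_0)^{O(1)}=(\log\log n)^{O(1)}.$$

The number of calls to Lemma 4.3 is
$$\prod_{j<J}\lceil\sqrt{M_j}\rceil\le(2\sqrt B)^JM_0=(\log n)^{O(1)}.$$
By (4.9) and the bound for terminals, $1+x_i(v)\le10(1+x(v))$ in Lemma 4.5. Thus the loads in all recursive calls remain polynomially bounded. ∎

## 5 Selecting the outliers

We now round a solution of the LP. Theorem 4.1 is the only result of Section 4 that we use.

**5.1 Growing the terminal set.** A strong component of $G-T$ may be entered by a great deal of flow, even if each of its vertices carries very little. We show that such components can be eliminated by adding terminals, at a constant total increase in load.

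**Lemma 5.1.** *Let $z$ be a circulation and $U$ a strong component of $G-T$. We can find weighted paths from $T$ to $U$, of total weight $d_z(U)$, whose weighted sum is at most $z$ on every arc.*

*Proof.* Decompose $z$ into weighted simple cycles. A walk that leaves $U$ and returns to it must meet $T$, because $U$ is a strong component of $G-T$. For each entry of a cycle into $U$, take the segment of the cycle from the preceding vertex of $T$ up to that entry. Segments taken from the same cycle are arc-disjoint. Give each segment the weight of its cycle. ∎

**Lemma 5.2.** *Suppose that $z$ 1-connects $T_0\neq\emptyset$. In polynomial time we can find $T\supseteq T_0$ and a circulation $z'\ge z$ such that*

1. *$z'$ 1-connects $T$;*
2. *$z'(v)\le z(v)+4$ for every $v$;*
3. *$d_{z'}(U)\le1$ for every strong component $U$ of $G-T$.*

*Proof.* Start with $T=T_0$ and $z'=z$. We add weighted closed walks, called *round trips*, to $z'$. Each round trip visits a vertex of $T$ and enters every vertex at most twice. Let $\mu(v)$ be the total weight of the round trips that visit $v$. We maintain property 1, together with the bounds $\mu(v)<1$ outside $T$ and $\mu(v)<2$ everywhere. The last bound implies property 2.

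Suppose that a strong component $U$ of $G-T$ has $d_{z'}(U)>1$. Take the paths of Lemma 5.1, and keep paths of total weight exactly 1, lowering one weight if necessary. Let $\beta_a$ be the weight of the kept paths that end at $a\in U$.

Choose any $s\in U$. For each $a$, add a round trip of weight $\beta_a$ that consists of a simple path from $a$ to $s$ and a simple path back, both in $G[U]$. The kept paths, followed by the first halves of the new round trips, form a unit flow from $T$ to $s$ within the new $z'$. By Lemma 3.1 we may add $s$ to $T$.

The value $\mu(v)$ has increased only on $U$, and by at most 1, so it remains below 2. Consider a vertex $v\notin T$ that now has $\mu(v)\ge1$. Every round trip through $v$ visits $T$, so it enters every set that contains $v$ and is disjoint from $T$. By Lemma 3.1 we may add $v$ to $T$. Doing so for all such $v$ restores the invariants.

Each iteration enlarges $T$, so property 3 holds after at most $n$ iterations. Every weight used is a multiple of $1/Q$, where $Q$ is a common denominator of $z$. Hence all numbers have polynomial size. ∎

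**5.2 The recursive algorithm.** Fix a feasible solution $x$ of the LP. Define $m(V)=1$, and $m(K)=d_x(K)$ for $K\subseteq V\setminus\{r\}$. Constraints (3.2) and (3.3) say that
$$x(v)\le m(K)\qquad(v\in K). \tag{5.10}$$
Let
$$\operatorname{val}(K)=\frac1{m(K)}\sum_{v\in K}w_v\,x(v),$$
with $\operatorname{val}(K)=0$ if $m(K)=0$. This is the weight that the LP collects in $K$ per unit of flow entering $K$. Put $t=2\Lambda+1$.

The procedure $\mathrm{Cover}(K,\mathcal P)$ takes a set $K$ and a nonempty family $\mathcal P$ of at most $t$ simple paths in $G[K]$. These are the paths along which the calling procedure passes through $K$. In the first call, $K=V$ and $\mathcal P$ consists of the one-vertex path $r$. In every other call, $r\notin K$, $G[K]$ is strongly connected, and $m(K)>0$.

**Lemma 5.3.** *For each call we can find a set $T\subseteq K$ containing all vertices of $\mathcal P$, and a circulation $z'$ in $G[K]$ that 1-connects $T$, such that $z'(v)\le3t+7$ for all $v$ and*
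$$\frac{m(U)}{m(K)}\le d_{z'}(U)\le1 \tag{5.11}$$
*for every strong component $U$ of $G[K]-T$.*

*Proof.* In the first call take $T=\{r\}$ and $z'=x$. Lemma 5.1 gives $d_x(U)\le x(r)\le1$, and the lower bound in (5.11) is an equality.

In any other call, choose a vertex $s$ on a path of $\mathcal P$, and start with the restriction of $x$ to $G[K]$. For each arc $e$ entering $K$, send $x_e$ units from $s$ to the head of $e$. For each arc $e$ leaving $K$, send $x_e$ units from the tail of $e$ to $s$. In both cases use a simple path in $G[K]$. The result is a circulation. Divide it by $m(K)$ and call it $z$.

By (5.10), $z(v)\le(x(v)+2m(K))/m(K)\le3$. Let $U\subseteq K\setminus\{s\}$. Flow that entered $U$ from within $K$ is retained, and flow that entered it from outside $K$ now comes from $s$. Hence $d_z(U)\ge m(U)/m(K)$.

For each $P\in\mathcal P$, add to $z$ a closed walk made of a simple path from $s$ to the start of $P$, then $P$, then a simple path back to $s$, all in $G[K]$. Now $z$ 1-connects the vertex set $T_0$ of $\mathcal P$, and its loads are at most $3t+3$. Apply Lemma 5.2 in $G[K]$. Since $s\in T$ and $z'\ge z$, both bounds in (5.11) hold. ∎

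The procedure $\mathrm{Cover}(K,\mathcal P)$ is as follows.

1. Compute $T$ and $z'$ by Lemma 5.3.
2. Contract every strong component $U$ of $G[K]-T$ to one vertex, deleting loops. In the contracted digraph $z'$ still 1-connects $T$, and the vertex $U$ has load $d_{z'}(U)\le1$.
3. Apply Theorem 4.1 in the contracted digraph to obtain a closed walk $H$ through $T$.
4. Round $z'$ by (T2) to an integral circulation $F$ in the contracted digraph. Use $\pi_U=\operatorname{val}(U)$ at contracted vertices and $\pi_v=0$ on $T$.
5. Traverse $H+F$ as one closed walk. Replace each passage through a contracted vertex $U$ by a simple path in $G[U]$, from the head of the entering arc to the tail of the leaving arc. Let $\mathcal P_U$ be the family of these paths.
6. For each $U$ with $F(U)=1$ and $m(U)>0$, call $\mathrm{Cover}(U,\mathcal P_U)$ and splice the result into the walk. Return the walk.

Let $b=(\Lambda+1)(3t+8)$.

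**Lemma 5.4.** *$\mathrm{Cover}(K,\mathcal P)$ returns a closed walk $W$ in $G[K]$ such that*

1. *$W$ visits every vertex of $\mathcal P$;*
2. *$W$ has weight at least $\operatorname{val}(K)$;*
3. *$W(v)\le b$ if $v$ lies on a path of $\mathcal P$, and $W(v)\le b+t$ otherwise.*

*Proof.* We use induction on $|K|$. The set $T$ is nonempty, so recursive calls are made on smaller sets.

We first check that the steps are well defined. The contracted vertices induce an acyclic digraph, so every cycle of $F$ meets $T$. Since $H$ visits all of $T$, the sum $H+F$ is a closed walk. At a contracted vertex we have $H(U)\le2\Lambda$ and $F(U)\le1$, so $|\mathcal P_U|\le t$. If $F(U)=1$, then $\mathcal P_U$ is nonempty. The walk returned for $U$ visits the vertices of $\mathcal P_U$, so it can be spliced in. The final walk visits all of $T$, which proves part 1.

The set $T$ and the components $U$ are disjoint. By induction, (T2), (5.11) and (5.10), the weight of $W$ is at least
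$$
\begin{aligned}
\sum_{v\in T}w_v+\sum_UF(U)\operatorname{val}(U)
&\ge\sum_{v\in T}w_v+\sum_Ud_{z'}(U)\operatorname{val}(U)\\
&\ge\sum_{v\in T}\frac{w_v\,x(v)}{m(K)}+\sum_U\frac{m(U)}{m(K)}\operatorname{val}(U)\\
&=\operatorname{val}(K).
\end{aligned}
$$
The last equality also uses that all loads of $x$ in $U$ vanish when $m(U)=0$. This proves part 2.

A vertex $v\in T$ is entered only by $H+F$. Therefore
$$W(v)\le\Lambda(3t+8)+(3t+7)\le b.$$
This covers all vertices of $\mathcal P$.

Now let $v$ belong to a component $U$. If $v$ lies on a path of $\mathcal P_U$, then step 5 enters it at most $t$ times, and the recursive walk, if any, enters it at most $b$ times. Otherwise step 5 does not enter it, and the recursive walk enters it at most $b+t$ times. This proves part 3. ∎

**Theorem 5.1.** *Given a feasible solution $x$ of the LP, we can find in expected polynomial time a closed walk through $r$ of weight at least $\sum_vw_v\,x(v)$. It enters $r$ at most once and every other vertex at most $37\Lambda^2=(\log\log n)^{O(1)}$ times.*

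*Proof.* Apply Lemma 5.4 to the first call. We have $b+t=6\Lambda^2+19\Lambda+12\le37\Lambda^2$. In that call $T=\{r\}$, so $H$ has length zero and $F(r)\le1$.

The sets $T$ of different calls are nonempty and disjoint, so there are at most $n$ calls. Each builds its circulation directly from $x$, with loads $O(\Lambda)$, and takes expected polynomial time. ∎

**Remark:** Apart from its calls to Theorem 4.1, this reduction is deterministic, and it works for any value of $\Lambda$. A constant in Theorem 4.1 would therefore give constants in all our results.

## 6 Robust bottleneck TSP

We convert walks into tours with the shortcutting argument of An, Kleinberg and Shmoys [1], which we include for completeness.

**Lemma 6.1.** *Suppose that a closed walk uses only steps of length at most $R$ and enters each point at most $q$ times, where $q\ge1$. Then we can find a tour of exactly the visited points with bottleneck at most $(2q-1)R$.*

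*Proof.* We may assume that the walk has positive length. Divide its positions into consecutive blocks of size $q$, the last of which may be shorter. Any $j$ blocks contain more than $(j-1)q$ positions, and hence at least $j$ distinct points. By Hall's theorem we can mark one position in each block so that the marked points are distinct. Also mark one position of each visited point that is not yet marked.

Cyclically consecutive marks are at most $2q-1$ steps apart. By the triangle inequality, the marked points in their cyclic order form the required tour. ∎

Put $\gamma=74\Lambda^2=(\log\log n)^{O(1)}$. Let $G_R$ be the digraph with an arc $(i,j)$ whenever $i\ne j$ and $c_{ij}\le R$. We let $R$ range over zero and the input distances.

**Theorem 6.1.** *The robust bottleneck TSP in an asymmetric metric has a $(\log\log n)^{O(1)}$-approximation algorithm that always visits at least $p$ points and runs in expected polynomial time.*

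*Proof.* The case $p=1$ is trivial, so let $p\ge2$. Use unit weights. Find the least $R$ for which the LP on $G_R$ has value at least $p$ for some root. An optimal tour is a simple cycle of $G_{OPT}$, so $R\le OPT$. Theorem 5.1 and Lemma 6.1 give a tour of at least $p$ points with bottleneck at most $\gamma R$. ∎

**Theorem 6.2.** *For the bottleneck TSP with penalties in an asymmetric metric, we can find in expected polynomial time a tour whose bottleneck $L$ and total penalty $P$ satisfy*
$$L+\gamma P\le\gamma\,OPT.$$

*Proof.* Use the penalties as weights. For every $R$ and every root, round an optimal LP solution on $G_R$ by Theorem 5.1 and apply Lemma 6.1. Return the tour that minimizes $L+\gamma P$.

Let an optimal tour have bottleneck $L^*$ and penalty $P^*$. For $R=L^*$ and a root on that tour, the walk is at least as heavy as the optimal tour. This candidate has $L\le\gamma L^*$ and $P\le P^*$. ∎

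**Theorem 6.3.** *Given a digraph with nonnegative vertex weights, we can find in expected polynomial time a closed walk at least as heavy as every simple cycle, and a walk at least as heavy as every simple path. Each enters every vertex at most $(\log\log n)^{O(1)}$ times.*

*Proof.* For cycles, apply Theorem 5.1 to an optimal LP solution for every root, and keep the heaviest walk.

For paths, add a root of weight zero with arcs to and from all vertices. Every simple path extends to a simple cycle through this root. The closed walk of Theorem 5.1 enters the root at most once, so deleting the root leaves a single walk of the same weight. If nothing is left, then all weights are zero and any vertex will do. ∎
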